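# Which Preconditioners Reduce Sharpness? A Dichotomy for Natural Gradient, K-FAC and Shampoo under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label noise, stochastic gradient descent (SGD) drifts along the manifold of interpolating parameters and decreases the trace of the Hessian. Adam decreases a different explicit measure of sharpness. No such measure has been identified for the Kronecker-factored methods Shampoo and K-FAC, and we prove that none exists. The result follows from a dichotomy for layerwise preconditioners computed from gradient second moments. If the preconditioner is the gradient of a function of the Hessian, that function decreases on every problem. Otherwise every smooth vector field occurs as the drift on some problem, and the Hessian can diverge. Shampoo, with any exponent and damping, shows the second behavior, and so does K-FAC. With a single layer, Shampoo can carry any positive definite Hessian block to any other. In two-layer quadratic networks, for almost every sufficiently large dataset, the drift of both methods has no equilibrium. On the positive side, natural gradient decreases a log-determinant. Up to a constant factor, exactly one Kronecker-factored second-moment rule is invariant under changes of basis and reduces a sharpness, and that sharpness is the operator capacity of the Hessian.

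## 1 Introduction

An overparameterized network fits its training data on a whole manifold of parameters, and the optimizer determines which point is returned. This choice is best understood when the labels are perturbed by fresh noise at every step. The covariance of the gradient noise, the Fisher matrix and the Hessian $H$ then coincide on the manifold. SGD moves slowly along it and decreases $\operatorname{tr}H$ (Blanc et al., 2020; Damian et al., 2021; Li, Wang and Arora, 2022). Li, Wen and Lyu (2025) extended the analysis to adaptive methods and showed that Adam minimizes $\sum_j H_{jj}^{1/2}$ instead.

Their framework includes Shampoo, but it yields no regularizer there, because the drift need not be a gradient field. A drift that is not a gradient can still decrease some function. This leaves three questions. Do Shampoo and K-FAC reduce any measure of sharpness? Do they at least settle at a preferred minimum? Which preconditioners have a regularizer?

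We answer all three. For a preconditioner $S$, we study the one-form $\operatorname{tr}(S\,dH)$, which measures a change of curvature in the optimizer's current metric. Training always moves in a direction where this form is negative. Conversely, every path of Hessians on which it is negative is followed on some problem. The questions then reduce to the integrability of the form.

### Contributions

- We prove a dichotomy. A layerwise second-moment rule either decreases an essentially unique sharpness on every problem, or realizes arbitrary dynamics and unbounded sharpening (Theorem 1).
- We give the sharpness of natural gradient and of two Kronecker-factored rules (Corollary 1).
- We show that Shampoo and K-FAC realize arbitrary dynamics, and that one layer suffices for every eigenvalue of its Hessian block to diverge (Theorem 2).
- We show that both methods generically fail to settle in two-layer quadratic networks (Theorem 3).
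- We identify the only basis-invariant Kronecker rule that reduces a sharpness (Theorem 4).

Earlier analyses compute a regularizer for one optimizer at a time. Our criterion is necessary as well as sufficient, and it excludes all candidate regularizers at once.

## 2 Related Work

### 2.1 Label Noise and Motion along the Minimizers

Li, Wang and Arora (2022) derived the slow motion of SGD with the limit-map method of Katzenberger (1991). The closest work to ours is Li, Wen and Lyu (2025), who derived it for adaptive methods. Zhang et al. (2026) refined the analysis of Adam in further regimes. Our Lemma 1 is a variant of these limit theorems and uses the same method. We prove it because the statistics of K-FAC are not functions of the gradient covariance.

### 2.2 Non-Gradient Behavior of SGD

Chaudhari and Soatto (2018) argued that anisotropic noise can make SGD circulate. Xu et al. (2026) gave a solvable model in which the noise determines whether SGD prefers flat or sharp minima. In our setting the slow motion of SGD is a gradient flow, so the circulation we find is caused by the preconditioner.

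### 2.3 Kronecker-Factored Preconditioners

K-FAC (Martens and Grosse, 2015) approximates the natural gradient (Amari, 1998), and Shampoo (Gupta et al., 2018) approximates full-matrix AdaGrad. Gupta et al. (2017) defined preconditioners by minimizing $\operatorname{tr}(SH)$ plus a penalty, a form that we use in Corollary 1. Li (2018) fitted Kronecker factors by a whitening criterion. Lin et al. (2025) fitted them by Kullback–Leibler minimization, which corresponds to the matrix normal likelihood. Its geodesic convexity appears in Wiesel (2012). Améndola et al. (2021) describe its relation to the capacity of Gurvits (2004).

### 2.4 Invariance and Integrability

Dinh et al. (2017) showed that rescaling symmetries can make a minimum arbitrarily sharp. Ibayashi et al. (2021) responded by minimizing the Hessian trace over rescalings. The fact that a non-integrable one-form is negative along some closed curve is classical. It belongs to the circle of ideas of Carathéodory (1909), and such curves are called Ville cycles in consumer theory (Hurwicz and Richter, 1979). Lemma 3 is a version of this fact.

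## 3 Methodology

### 3.1 Problem Setup

A *problem* consists of smooth predictions $f_1,\dots,f_n$, defined on an open set of parameters, and labels $y_1,\dots,y_n$. The loss is $\mathcal L(\theta)=\frac1{2n}\sum_i(f_i(\theta)-y_i)^2$. Where $\mathcal L=0$, its Hessian is
$$H(\theta)=\frac1n\sum_i\nabla f_i(\theta)\nabla f_i(\theta)^\top .$$
We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

**Assumption 1 (Manifold of Minimizers).** The loss vanishes on an embedded smooth manifold $\Gamma$, and $\ker H(\theta)=T_\theta\Gamma$ for all $\theta\in\Gamma$.

Step $k$ draws a uniform index $i_k$ and an independent uniform sign $\xi_k$, and sets
$$
\begin{aligned}
g_k&=\big(f_{i_k}(\theta_k)-y_{i_k}+\xi_k\big)\nabla f_{i_k}(\theta_k),\\
v_{k+1}&=(1-\rho)v_k+\rho\,s(\theta_k,i_k,\xi_k),\\
\theta_{k+1}&=\theta_k-\eta\,S(v_{k+1})\,g_k .
\end{aligned}\tag{1}
$$
The statistic $s$ is smooth in $\theta$ and has mean $\bar v(\theta)$. The preconditioner $S$ is smooth and positive definite on a neighborhood of $\bar v(\Gamma)$.

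**Assumption 2 (Time Scales).** As $\eta\to0$, we have $\rho/\eta\to0$ and $\eta^2/\rho\to0$.

### 3.2 Preconditioning Rules

The parameters are split into layers, and $S$ is block diagonal. Consider a layer $W\in\mathbb R^{m\times d}$, and put $D=md$ and $G_i=\nabla_Wf_i$. For a dense layer, $G_i=\delta_ia_i^\top$, where $a_i$ is the input of the layer and $\delta_i$ is the backpropagated derivative.

A *second-moment rule* uses the outer product of the layer's stochastic gradient as its statistic. On $\Gamma$ the mean of this statistic is the layer's diagonal block of the Hessian, so the rule is a map $H\mapsto S(H)$.

Shampoo and K-FAC both use $S=S_L\otimes S_R$, which acts by $G\mapsto S_LGS_R$, with
$$S_L=(L+\epsilon I)^{-p},\qquad S_R=(R+\epsilon I)^{-p}.$$
On $\Gamma$ their mean statistics are as follows.

| Method | $L$ | $R$ | Exponent |
|---|---|---|---|
| Shampoo | $\frac1n\sum_iG_iG_i^\top$ | $\frac1n\sum_iG_i^\top G_i$ | any $p>0$ |
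| K-FAC | $\frac1n\sum_i\delta_i\delta_i^\top$ | $\frac1n\sum_ia_ia_i^\top$ | $p=1$ |

Shampoo is a second-moment rule, since $L$ and $R$ are partial traces of the Hessian block. K-FAC is not.

To treat both, we describe a layer by a *state* $z$ in an open set $\mathcal Z$. For a second-moment rule, $z$ is the Hessian block and $\mathcal Z$ is the positive definite cone. For K-FAC, $z=(\delta_i,a_i)_{i\le n}$ and $\mathcal Z$ consists of the lists whose Hessian block is positive definite. In each case the state determines $H(z)$ and $S(z)$.

### 3.3 The Sharpness Form and the Slow Flow

The *sharpness form* of a rule is the one-form
$$\omega=\langle S(z),dH(z)\rangle$$
on $\mathcal Z$. It never vanishes, because it is positive in a direction that scales $H$ up. For several layers we add their forms, and we also write $\omega$ for the resulting form on $\Gamma$. A smooth curve $z(\cdot)$ is *descending* if $\omega(z')<0$ everywhere.

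The *slow flow* is the flow on $\Gamma$ defined by
$$\langle S^{-1}\dot\theta,X\rangle=-\tfrac14\,\omega(X)\quad\text{for all }X\in T_\theta\Gamma,\qquad S=S(\bar v(\theta)).\tag{2}$$
Its equilibria are the zeros of $\omega$ on $\Gamma$. Taking $X=\dot\theta$ gives
$$\omega(\dot\theta)=-4\langle\dot\theta,S^{-1}\dot\theta\rangle .\tag{3}$$

## 4 Theoretical Framework

### 4.1 Lemma 1: The Algorithm Follows the Slow Flow

**Lemma 1 (Slow Limit).** *Let Assumptions 1 and 2 hold, and let $\zeta:[0,T]\to\Gamma$ solve (2). Start (1) from $\theta_0=\zeta(0)$ and $v_0=\bar v(\theta_0)$. Then $\max_{k\le T/\eta^2}|\theta_k-\zeta(k\eta^2)|\to0$ in probability.*

We use the following result (Falconer, 1983). Suppose that a smooth vector field vanishes on a manifold $M$, and that its Jacobian at each point of $M$ has $\operatorname{codim}M$ eigenvalues with negative real part. Then every trajectory starting in some neighborhood of $M$ converges to a point of $M$, and the limit is a $C^3$ function of the starting point.

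*Proof.* **Step 1: The limit map.** Apply this result to $(\dot\theta,\dot v)=(-S(v)\nabla\mathcal L(\theta),0)$, and let $\Phi(\theta,v)\in\Gamma$ be the limit of $\theta$. Then $\Phi(\theta,v)=\theta$ for $\theta\in\Gamma$, and $\partial_\theta\Phi\,S\nabla\mathcal L=0$ identically.

Differentiating this identity once on $\Gamma$ gives $\partial_\theta\Phi\,SH=0$. Hence $\partial_\theta\Phi$ is the projection $\Pi$ onto $T\Gamma$ that is orthogonal for the metric $S^{-1}$. Differentiating twice along each column of $S^{1/2}$ and summing gives
$$2\,\partial_\theta^2\Phi[SHS]+\Pi S\,\nabla^3\mathcal L[S]=0\quad\text{on }\Gamma .$$
For tangent $X$ we have $\langle\nabla^3\mathcal L[S],X\rangle=\langle S,\partial_XH\rangle$. So at $v=\bar v(\theta)$, the vector $b(\theta)=\frac12\partial^2_\theta\Phi[SHS]$ is the velocity in (2).

**Step 2: One step.** Let $\tau$ be the exit time of $(\theta_k,v_k)$ from a small compact neighborhood of $\{(\zeta(t),\bar v(\zeta(t))):t\le T\}$. The following estimates hold for $k<\tau$, and the moment bounds include the indicator of this event. Put
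$$\ell_k=\mathcal L(\theta_k),\qquad \phi_k=\Phi(\theta_k,v_k),\qquad e_k=v_k-\bar v(\phi_k).$$
By Assumption 1, both $\operatorname{dist}(\theta_k,\Gamma)$ and $|\nabla\mathcal L(\theta_k)|$ are comparable to $\sqrt{\ell_k}$. The increment of $\theta$ is $-\eta S(v_k)g_k+O(\eta\rho)$. Therefore
$$\ell_{k+1}\le(1-c\eta)\ell_k+C\eta^2+\eta M_k,\tag{4}$$
where $M_k$ is a bounded martingale difference. In particular $\mathbb E\ell_k=O(\eta)$.

On $\Gamma$ the gradient $g_k$ lies in the range of $H$. Thus $\partial_\theta\Phi\,Sg_k$ and $\partial_v\Phi$ both vanish on $\Gamma$, and both are $O(\sqrt{\ell_k})$. Also $\mathbb E_k\Delta v=-\rho e_k+O(\rho\sqrt{\ell_k})$ and $\mathbb E_kg_kg_k^\top=H(\phi_k)+O(\sqrt{\ell_k})$, where $\mathbb E_k$ conditions on the past. Taylor's formula gives $|\Delta\phi|=O(\eta\sqrt{\ell_k}+\eta^2)$ and
$$\mathbb E_k\Delta\phi=\eta^2b(\phi_k)+O\!\left(\eta^2|e_k|+\eta^2\sqrt{\ell_k}+\rho\sqrt{\ell_k}\,|e_k|+\rho\ell_k+\eta\rho\right).\tag{5}$$

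**Step 3: The statistics.** These bounds give $\mathbb E_k\Delta e=-\rho e_k+O(\rho\sqrt{\ell_k}+\eta^2)$ and $|\Delta e|^2=O(\rho^2+\eta^2\ell_k)$. By Young's inequality,
$$\mathbb E_k|e_{k+1}|^2\le(1-\rho)|e_k|^2+C\left(\rho\ell_k+\eta^4/\rho+\rho^2\right).$$
Hence $\mathbb E|e_k|^2=O(\eta+\eta^4/\rho^2)=o(1)$. By Cauchy–Schwarz, $\rho\,\mathbb E[\sqrt{\ell_k}|e_k|]=O(\rho\eta+\eta^{5/2})$. The remainder in (5) therefore has expected norm $o(\eta^2)$, uniformly in $k$.

**Step 4: Convergence.** Over $T/\eta^2$ steps, the martingale part of $\phi_k$ has variance $O(\eta)$. Doob's and Gronwall's inequalities show that $\phi_k-\zeta(k\eta^2)\to0$ in probability, uniformly for $k\le\tau\wedge T/\eta^2$.

Now unroll (4) and the recursion for $v_k$. Their noise terms are weighted sums of bounded martingale differences, whose squared weights sum to $O(\eta)$. By Azuma's inequality and a union bound, all these sums are at most $\eta^{1/4}$ with probability tending to one. So $\ell_k\to0$ uniformly, and hence $\theta_k-\zeta(k\eta^2)\to0$ uniformly.

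Apart from its noise term, $v_k$ averages past values of $\bar v(\theta_j)$ with mean lag at most $1/\rho=o(\eta^{-2})$. So $v_k-\bar v(\zeta(k\eta^2))\to0$ uniformly as well. It follows that $\tau>T/\eta^2$ with probability tending to one. ∎

Every statement below about a slow trajectory therefore describes the stochastic algorithm on each compact interval of slow time.

### 4.2 Lemma 2: Every Descending Curve Is a Trajectory

We use an auxiliary parameter $u$ whose preconditioner on $\Gamma$ is $s_0I$ for a constant $s_0>0$. SGD has this property. So does damped Shampoo in the construction below, because the gradient in $u$ vanishes on $\Gamma$.

**Lemma 2 (Realization).** *Let $\mathcal U\subset\mathbb R^r$ be open, and let $z_1,\dots,z_N:\mathcal U\to\mathcal Z$ be smooth. There is a problem with parameters $(W_1,\dots,W_N,u)$ that satisfies Assumption 1 with $\Gamma=\{0\}\times\mathcal U$. On $\Gamma$ its Hessian is $\operatorname{diag}(H(z_1(u)),\dots,H(z_N(u)),0)$, and its slow flow is*
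$$\dot u_j=-\frac{s_0}4\sum_l\omega(\partial_jz_l).\tag{6}$$
*In particular, every descending curve in $\mathcal Z^N$ is traversed in the forward direction by some slow flow.*

*Proof.* For K-FAC put $G_i(z)=\delta_ia_i^\top$. For a second-moment rule let $G_1(z),\dots,G_D(z)$ be the columns of $(Dz)^{1/2}$. Index the samples by $i$ and $\sigma\in\{\pm1\}^N$, take all labels to be zero, and define
$$f_{i,\sigma}(W,u)=\sum_l\sigma_l\,\langle G_i(z_l(u)),W_l\rangle .$$
Averaging over $\sigma$ gives $\mathcal L=\frac12\sum_l\langle W_l,H(z_l(u))W_l\rangle$. This proves the claims about $\Gamma$ and the Hessian. The signs do not affect the mean statistics, so layer $l$ has preconditioner $S(z_l(u))$, and (2) becomes (6). If $r=1$ and the curve is descending, then $\dot u>0$. ∎

### 4.3 Lemma 3: Non-Integrability Gives Descending Loops

**Lemma 3 (Reachability).** *Let $\omega$ be a smooth one-form on an open set $\mathcal O$, with $\omega\wedge d\omega\ne0$ at every point of a connected set $\mathcal C\subset\mathcal O$.*

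*(a) Any point of $\mathcal C$ is joined to any other by a descending curve in $\mathcal O$.*

*(b) If a continuous function tends to infinity along a path in $\mathcal C$, then it tends to infinity along some descending curve.*

*Proof.* **Step 1: A loop.** Fix $z\in\mathcal C$. There are $X_1,X_2\in\ker\omega_z$ with $d\omega_z(X_1,X_2)=-2$, and there is $Y$ with $\omega_z(Y)=1$. Put
$$x(t)=(\cos t-1)X_1+(\sin t)X_2,\qquad \beta(t)=(\partial_{x(t)}\omega)_z(x'(t)).$$
Direct integration gives $\int_0^{2\pi}\beta=\pi\,d\omega_z(X_1,X_2)=-2\pi$. So $\chi(t)=-\int_0^t(1+\beta)$ is $2\pi$-periodic. The loop $c(t)=z+\kappa x(t)+\kappa^2\chi(t)Y$ is based at $z$ and satisfies
$$\omega(c')=\kappa^2(\beta+\chi')+O(\kappa^3)=-\kappa^2+O(\kappa^3).$$
It is descending for small $\kappa>0$.

**Step 2: Concatenation.** Adding a small affine function of $t\in[0,2\pi]$ keeps the curve descending and moves its two endpoints freely. So any two points near $z$ are reachable from each other. Two descending curves can be concatenated and mollified near the junction, because $\omega<0$ is an open condition that is convex in the velocity. Mutual reachability is thus an equivalence relation on $\mathcal C$ with relatively open classes, which proves (a).

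For (b), split the path into consecutive compact pieces. Apply (a) to each piece, inside the open set where the function exceeds its minimum on that piece minus one. Then concatenate. ∎

### 4.4 Theorem 1: The Dichotomy

**Theorem 1 (Regularizer or Arbitrary Dynamics).** *Fix a rule with sharpness form $\omega$.*

*(A) Suppose that $\omega=d\Psi$. Then $\sum_l\Psi(z_l)$ strictly decreases along every nonconstant slow trajectory of a problem whose layers use this rule. For a second-moment rule, every $C^1$ function whose sum over layers never increases has the form $c\Psi+c'$ with $c\ge0$.*

*(B) Suppose that $d\omega\ne0$ at some state $z_\circ$. Then the following hold.*

1. *For every smooth vector field $F$ on $\mathbb R^r$ and every bounded open set $\mathcal U$, some problem with $r+1$ layers has slow flow $\dot u=cF(u)$ on $\mathcal U$, with a constant $c>0$.*
2. *For any $z,z'$ in the same component of $\mathcal Z$, some two-layer problem has a slow trajectory from $(z_\circ,z)$ to $(z_\circ,z')$. Hence any function whose sum over layers never increases is constant on each component.*
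3. *On some two-layer problem, every eigenvalue of the second Hessian block tends to infinity.*

*Every second-moment rule satisfies exactly one of (A) and (B). It satisfies (A) if and only if $S(H)=\nabla\Psi(H)$ for some $\Psi$.*

*Proof.* **Step 1: Case (A).** Monotonicity is (3). Let $\Psi'$ be another $C^1$ function whose sum over layers never increases. By Lemma 2, every direction at $(H_1,H_2)$ on which the two-layer form is negative is the direction of some slow trajectory. The differential of $\Psi'(H_1)+\Psi'(H_2)$ is therefore nonpositive on this open half-space, which forces
$$(\nabla\Psi'(H_1),\nabla\Psi'(H_2))=c\,(S(H_1),S(H_2)),\qquad c=c(H_1,H_2)\ge0 .$$
The first component shows that $c$ does not depend on $H_2$, and the second that it does not depend on $H_1$.

**Step 2: Arbitrary vector fields.** Choose a plane through $z_\circ$, with coordinates $(q,t)$ centered there, on which $\omega=\alpha\,dq+\beta\,dt$ and $\partial_t\alpha\ne\partial_q\beta$ at the origin. Put
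$$h(q,t)=\alpha(0,0)\,q+\int_0^t\beta(q,t')\,dt',\qquad P=\alpha-\partial_qh .$$
Then $\omega=P\,dq+dh$ on the plane. At the origin $P=h=0$ and $\partial_tP\ne0$, so $(q,P)$ are local coordinates.

For small $\kappa>0$ and $j\le r$, let $z_j(u)$ be the point with coordinates $(q,P)=(\kappa u_j,-\kappa F_j(u))$. The first $r$ layers contribute the form
$$-\kappa^2\sum_jF_j(u)\,du_j+d\bar h,\qquad \bar h(u)=\sum_jh(z_j(u))=O(\kappa).$$
Since $\omega$ does not vanish, there is a curve $\gamma$, defined near $0$, with $\omega(\gamma')=1$. The layer $z_{r+1}(u)=\gamma(-\bar h(u))$ contributes $-d\bar h$. By (6), $\dot u=\frac14s_0\kappa^2F(u)$.

**Step 3: Moving a second layer.** At $(z_\circ,z)$, choose $X_1,X_2$ in the first factor with $d\omega(X_1,X_2)\ne0$, and $Y$ in the second factor with $\omega(Y)\neq0$. The two-layer form satisfies
$$(\omega\wedge d\omega)(Y,X_1,X_2)=\omega(Y)\,d\omega(X_1,X_2)\ne0 .$$
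This holds for every $z$. Claim 2 follows from Lemmas 3(a) and 2. Claim 3 follows from Lemmas 3(b) and 2, using a path that scales the second block to infinity.

**Step 4: Exhaustiveness.** The positive definite cone is convex, so every closed form on it is exact. ∎

**Remark 1.** A damped rule is smooth up to the boundary of the cone. The identity $S=\nabla\Psi$, and with it the monotonicity in (A), then extends to singular blocks. Layers with different rules contribute their own potentials, and SGD contributes the trace.

### 4.5 Corollary 1: Rules That Reduce a Sharpness

Let $\mathcal K$ be the set of all positive definite matrices, or of those that are diagonal, one-sided ($S_L\otimes I$), or Kronecker ($S_L\otimes S_R$). Let $\varphi(S)$ be $-\log\det S$ or $\operatorname{tr}S^{-1}$. For $H_\epsilon=H+\epsilon I\succ0$, define
$$\Psi(H)=\min_{S\in\mathcal K}\ \langle S,H_\epsilon\rangle+\varphi(S).\tag{7}$$

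**Corollary 1 (Variational Rules).** *The objective in (7) has a unique critical point $S(H)$ on $\mathcal K$. It is the minimizer, it is smooth in $H$, and $S=\nabla\Psi$. Hence this rule decreases $\sum_l\Psi(H_l)$ on every problem.*

*Proof.* The objective tends to infinity when an eigenvalue of $S$ tends to $0$ or $\infty$, so a minimizer exists. Each $\mathcal K$ contains the geodesic $t\mapsto S^{1/2}e^{tX}S^{1/2}$ through any two of its points. Along a nonconstant geodesic, the first term has positive second derivative and $\varphi$ is convex. So the critical point is unique and nondegenerate. The implicit function theorem gives smoothness, and differentiating (7) at the critical point gives $\nabla\Psi=S$. ∎

Define the normalized operator capacity by
$$\operatorname{cap}(H)=\min\left\{\tfrac1D\langle S,H\rangle:\ S=S_L\otimes S_R\succ0,\ \det S=1\right\}.$$
It is the least mean Hessian eigenvalue over volume-preserving changes of basis on the two sides of the layer. Up to additive constants, (7) takes the following values.

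| Rule | $\mathcal K$ | $\varphi$ | Sharpness $\Psi$ |
|---|---|---|---|
| Natural gradient | all | $-\log\det S$ | $\log\det H_\epsilon$ |
| Full-matrix RMSProp | all | $\operatorname{tr}S^{-1}$ | $2\operatorname{tr}H_\epsilon^{1/2}$ |
| RMSProp | diagonal | $\operatorname{tr}S^{-1}$ | $2\sum_j(H_\epsilon)_{jj}^{1/2}$ |
| One-sided Shampoo | one-sided | $\operatorname{tr}S^{-1}$ | $2\sqrt d\operatorname{tr}(L+d\epsilon I)^{1/2}$ |
| Kronecker whitening | Kronecker | $\operatorname{tr}S^{-1}$ | the minimum in (7) |
| Matrix normal rule | Kronecker | $-\log\det S$ | $D\log\operatorname{cap}(H_\epsilon)$ |

The last row follows by minimizing over the scale of $S$. The diagonal row is the regularizer of Li, Wen and Lyu (2025).

### 4.6 Theorem 2: Shampoo and K-FAC Can Sharpen without Bound

For a dense layer, put $w_i=|a_i|^2$ for Shampoo and $w_i=1$ for K-FAC. Put $c_i=a_i^\top S_Ra_i$ for both. We compare the two matrices
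$$L=\frac1n\sum_iw_i\,\delta_i\delta_i^\top,\qquad \tilde L=\frac1n\sum_ic_i\,\delta_i\delta_i^\top .$$
Let $X_\Omega$ be the direction $\dot\delta_i=\Omega\delta_i$, $\dot a_i=0$. Then
$$\omega(X_\Omega)=\frac2n\sum_ic_i\,\delta_i^\top S_L\Omega\delta_i=2\operatorname{tr}(S_L\Omega\tilde L).\tag{8}$$
For skew-symmetric $\Omega$ this equals $\operatorname{tr}(\Omega[\tilde L,S_L])$. It vanishes for all such $\Omega$ if and only if $\tilde L$ commutes with $L$.

**Theorem 2 (One Layer Suffices).** *Let $m,d\ge2$ and $\epsilon\ge0$. Consider K-FAC, or Shampoo with any $p>0$. The preconditioner may be multiplied by any smooth positive scalar function of its statistics.*

*(a) Case (B) of Theorem 1 holds.*

*(b) On some problem with one $m\times d$ layer and one auxiliary scalar, every eigenvalue of the layer's Hessian block tends to infinity along the slow flow.*

*(c) For Shampoo and any $H_0,H_1\succ0$, some problem of this form carries the block from $H_0$ to $H_1$.*

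*Proof.* We find a ray of states on which $\omega\wedge d\omega\neq0$. A scalar factor $\lambda$ multiplies this form by $\lambda^2$, so we may omit it. We work with lists $(\delta_i,a_i)$ for both methods. For Shampoo, the form on lists is the pullback of the form on Hessians, so non-vanishing passes to the latter.

**Step 1: The ray.** Take $n=md$ samples, indexed by $(j,j')$ with $j\le m$ and $j'\le d$. For $t>0$ put
$$\delta_{jj'}=\begin{cases}\sqrt2\,t\,e_1&j=1,\\ t\,e_j&j>1,\end{cases}\qquad a_{jj'}=\begin{cases}\sqrt2\,e_1&(j,j')=(1,1),\\ e_{j'}&\text{otherwise.}\end{cases}$$
The Hessian block is $t^2H_*$ for a fixed $H_*\succ0$. The matrices $L,\tilde L,R$ are diagonal, and $L_{11}>L_{22}$.

We claim that $\Delta=c_{11}/w_{11}-c_{12}/w_{12}$ is nonzero. For Shampoo,
$$\Delta=\big(t^2(m+3)/n+\epsilon\big)^{-p}-\big(t^2(m+1)/n+\epsilon\big)^{-p}<0 .$$
For K-FAC,
$$\Delta=\frac2{(m+1)/n+\epsilon}-\frac1{m/n+\epsilon}>0 .$$

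**Step 2: Rotation and scaling.** Let $\Omega=e_2e_1^\top-e_1e_2^\top$, $X=X_\Omega$ and $\mu=\omega(X)$. Rotating all $\delta_i$ conjugates $H$ and $S$ by the same orthogonal matrix, so it preserves $\omega$. Cartan's formula then gives $d\omega(X,\cdot)=-d\mu$.

By (8), $\mu=0$ on the ray. Let $Y$ be the direction $\dot\delta_i=\delta_i$, which is tangent to the ray. Then $d\mu(Y)=0$ and $\omega(Y)=2\langle S,H\rangle>0$. On the ray, every direction $Z$ therefore satisfies
$$(\omega\wedge d\omega)(X,Y,Z)=\omega(Y)\,d\mu(Z).$$

**Step 3: A direction that the statistics do not detect.** Let $Z$ be given by $\dot\delta_{11}=e_2/w_{11}$ and $\dot\delta_{12}=-e_2/w_{12}$, with everything else fixed. The lengths $|\delta_i|$ are stationary, so $R$ and all $c_i$ are stationary. The two contributions to $\dot L$ cancel, so $S_L$ is stationary too. However,
$$\dot{\tilde L}=\frac{\sqrt2\,t\,\Delta}n\,(e_1e_2^\top+e_2e_1^\top).$$
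By (8),
$$d\mu(Z)=\frac{2\sqrt2\,t\,\Delta}n\big((S_L)_{22}-(S_L)_{11}\big)\ne0 .$$

**Step 4: Conclusion.** Thus $\omega\wedge d\omega\ne0$ on the whole ray, which gives (a). Lemmas 3(b) and 2 give (b).

For (c), choose $t,t'$ with $t^2H_*\prec H_0$ and $t'^2H_*\succ H_1$. The segments from $H_0$ to $t^2H_*$ and from $t'^2H_*$ to $H_1$ are descending, because $S\succ0$. Lemma 3(a) joins $t^2H_*$ to $t'^2H_*$. Concatenate the three curves and apply Lemma 2. ∎

**Remark 2.** By (c), every nonconstant function on positive definite Hessian blocks is increased by Shampoo on some problem. No continuity or other regularity of the function is needed.

### 4.7 Theorem 3: No Equilibrium in Quadratic Networks

The problems above were constructed for the purpose. We now consider the two-layer network
$$f_i(W)=\tfrac12\,(Wx_i)^\top Q\,(Wx_i),\qquad W\in\mathbb R^{m\times d},$$
with a fixed invertible symmetric output matrix $Q$ and labels $y_i=f_i(W_*)$. Here $a_i=x_i$ and $\delta_i=QWx_i$.

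**Theorem 3 (Generic Failure to Settle).** *Let $m,d\ge2$ and $n\ge d(d+1)/2$. Fix the method and its hyperparameters. The following hold for Lebesgue almost every $(W_*,x_1,\dots,x_n)$.*

*(a) Let $Q=I$, and use Shampoo or K-FAC with $\epsilon>0$. No global minimizer is an equilibrium of the slow flow. Every slow trajectory has the form $W(t)=e^{t\Omega}W(0)$, with $\Omega$ skew-symmetric and $\Omega W(0)\ne0$.*

*(b) For the same methods, let $m=2$ and $Q=\operatorname{diag}(1,q)$, with $q\ne1$ close enough to $1$. The slow trajectory through $W_*$ is periodic, and $\operatorname{tr}H$ is not constant on it.*

*(c) Let $m=2$ and $Q=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and use K-FAC with $\epsilon=0$. Then $\operatorname{tr}H$ grows exponentially along the slow trajectory through $W_*$.*

*Proof.* **Step 1: The minimizers.** Almost everywhere, $W_*$ has full rank and the matrices $x_ix_i^\top$ span the symmetric matrices. The minimizers are then the solutions of $W^\top QW=W_*^\top QW_*$, and
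$$\ker H=\{V:W^\top QV\text{ is skew-symmetric}\}.$$
If $m\le d$, such a $V$ vanishes on $\ker W$. So $V=\Xi W$ with $Q\Xi$ skew-symmetric, and $\ker H$ is the tangent space to the orbit of the group that preserves $Q$. If $m>d$ and $Q=I$, the map $W\mapsto W^\top W$ is a submersion at the minimizers. Assumption 1 holds in both cases. For $Q=I$, the minimizers form the single orbit $O(m)W_*$.

**Step 2: Part (a).** Since $\epsilon>0$, the commutator $[\tilde L,L]$ at $W_*$ is real analytic in $(W_*,x_1,\dots,x_n)$ on the whole space. So it is nonzero almost everywhere once it is nonzero at one point.

Take $x_1=e_1$, $x_2=2e_2$ and all other inputs zero. Choose $W_*$ so that $\delta_1,\delta_2$ are unit vectors at an angle of $\pi/4$. Then
$$[\tilde L,L]=n^{-2}(c_1w_2-c_2w_1)\,[\delta_1\delta_1^\top,\delta_2\delta_2^\top],$$
and the commutator on the right is nonzero. The ratio $c_i/w_i$ is $(|x_i|^2/n+\epsilon)^{-p}$ for Shampoo and $|x_i|^2/(|x_i|^2/n+\epsilon)$ for K-FAC. In both cases it differs between $i=1$ and $i=2$, so $[\tilde L,L]\neq0$.

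By (8), the slow velocity $b(W_*)$ is therefore nonzero almost everywhere. Both methods satisfy $b(OW)=Ob(W)$ for orthogonal $O$, so $b$ vanishes nowhere on the orbit. Write $b(W(0))=\Omega W(0)$ with $\Omega$ skew-symmetric. The same identity shows that $e^{t\Omega}W(0)$ solves the flow.

**Step 3: Part (b).** The component of the minimizers through $W_*$ is the closed curve $Q^{-1/2}OQ^{1/2}W_*$ with $O\in SO(2)$. The value of $\omega$ on its tangent vector is continuous in $(q,O)$, and it is nonzero at $q=1$ by Step 2. By compactness it has no zero for $q$ near $1$, so the trajectory is periodic. Along it,
$$\operatorname{tr}H=\operatorname{tr}(QOM_qO^\top),\qquad M_q=Q^{1/2}W_*\Big(\frac1n\sum_i|x_i|^2x_ix_i^\top\Big)W_*^\top Q^{1/2}.$$
This is constant in $O$ only if $Q$ or $M_q$ is a multiple of $I$. Almost everywhere $M_1$ is not, and then neither is $M_q$ for $q$ near $1$.

**Step 4: Part (c).** Let $\Xi=\operatorname{diag}(-1,1)$. The component through $W_*$ is $W_\sigma=e^{-\sigma\Xi}W_*$, on which $\delta_i$ is multiplied by $e^{\sigma\Xi}$. With $L,\tilde L,R$ evaluated at $W_*$, we get
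$$\omega(\partial_\sigma W)=2\operatorname{tr}(L^{-1}\Xi\tilde L),\qquad \langle\partial_\sigma W,S^{-1}\partial_\sigma W\rangle=\operatorname{tr}(W_*^\top\Xi L\Xi W_*R).$$
Neither depends on $\sigma$, so $\dot\sigma$ is constant by (2).

The first expression is rational in the data. Take the inputs $e_1,e_1,e_2,\dots,e_d,0,\dots,0$, and let $W_*$ have rows $e_2^\top$ and $e_1^\top$. Then $L=\operatorname{diag}(2,1)/n$ and $\tilde L=I$, so the expression equals $n$. Hence $\dot\sigma\ne0$ almost everywhere. Finally, $\operatorname{tr}H=C_1e^{-2\sigma}+C_2e^{2\sigma}$ with $C_1,C_2>0$. ∎

**Remark 3.** The rotation can affect predictions. In (a) with $m=2$, append an input coordinate that is zero on all training data. The corresponding column $w$ of the weights does not move. The prediction at a test input $(x,1)$ is $\frac12|e^{t\Omega}W(0)x+w|^2$, which oscillates forever if $w\neq0$ and $W(0)x\neq0$.

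### 4.8 Theorem 4: The Unique Invariant Kronecker Rule

Call a second-moment rule on the positive definite cone *basis invariant* if
$$S(\Lambda H\Lambda^\top)=\Lambda^{-\top}S(H)\Lambda^{-1}\quad\text{for all }\Lambda=\Lambda_L\otimes\Lambda_R\text{ invertible}.$$
This says that the update does not depend on the bases chosen for the input and output of the layer.

**Theorem 4 (Uniqueness of the Capacity).** *A basis-invariant second-moment rule with Kronecker values satisfies case (A) of Theorem 1 if and only if it is a positive constant multiple of the undamped matrix normal rule. Its sharpness is then $\log\operatorname{cap}(H)$, up to a positive factor and an additive constant.*

*Proof.* **Step 1: Sufficiency.** The matrix normal rule satisfies (A) by Corollary 1. Replacing $(H,S)$ by $(\Lambda H\Lambda^\top,\Lambda^{-\top}S\Lambda^{-1})$ changes its objective by a constant. Uniqueness of the minimizer then gives basis invariance.

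**Step 2: Symmetry of the potential.** Conversely, let $S=\nabla\Psi$ be basis invariant. Then $\Psi(\Lambda H\Lambda^\top)-\Psi(H)$ has zero gradient in $H$, so it equals a constant $\chi(\Lambda)$. The map $\chi$ is a homomorphism into $\mathbb R$. It vanishes on $SL_m\times SL_d$, since this group equals its commutator subgroup.

Differentiating along scalar $\Lambda$ shows that $\langle S(H),H\rangle$ is a constant $\kappa>0$. Differentiating along $SL_m\times SL_d$ gives
$$\langle X^\top S+SX,H\rangle=0$$
for all $X=X_L\otimes I+I\otimes X_R$ with $X_L$ and $X_R$ traceless.

**Step 3: Identification.** The directions $X^\top S+SX$ preserve $\det S$ to first order. Together with $S$ itself, they span the tangent space of the Kronecker matrices. So $(D/\kappa)S(H)$ is a critical point of $S'\mapsto\langle S',H\rangle-\log\det S'$ among Kronecker matrices. By Corollary 1, it is the matrix normal rule. ∎

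## 5 Results and Discussion

### 5.1 Where the Regularizer Is Lost

Equation (8) shows the mechanism. The force on a layer weights sample $i$ by $c_i$, which depends on the right factor of the preconditioner. Shampoo and K-FAC estimate the left factor with different weights $w_i$. The Kronecker rules of Corollary 1 fit the two factors jointly and so avoid this mismatch.

For Shampoo, the effect in a single undamped layer requires a Hessian block that is not a Kronecker product. If the block is one throughout $\Gamma$, then $L\otimes R=(\operatorname{tr}H)H$, so $S$ is a positive multiple of $H^{-p}$. By (3), $\operatorname{tr}H^{1-p}$ then decreases for $p<1$. An analysis that assumes exact Kronecker structure can therefore find a regularizer that does not exist in general.

### 5.2 Slowly Updated Statistics

Li, Wen and Lyu (2025) take $\rho$ of order $\eta^2$. The statistics then lag behind the parameters: (2) holds with $S(v)$ in place of $S(\bar v(\theta))$, and $\dot v=\gamma(\bar v(\theta)-v)$ for some $\gamma>0$. An equilibrium of this system has $v=\bar v(\theta)$, so it is an equilibrium of (2). Theorem 3(a) thus excludes equilibria of the lagged system too.

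The rules of Corollary 1 keep a decreasing quantity in this system. Their potential $\Psi$ is concave, being a minimum of affine functions. Summing over layers,
$$\frac d{dt}\Big[\Psi(v)+\langle\nabla\Psi(v),H-v\rangle\Big]=\langle S(v),\dot H\rangle+\gamma\,\nabla^2\Psi(v)[H-v,H-v]\le0 .$$

## 6 Conclusion

Under label noise, a layerwise second-moment preconditioner reduces a measure of sharpness on all problems exactly when it is the gradient of a function of the Hessian. Natural gradient has this property. Shampoo and K-FAC reduce no such measure: they can follow arbitrary dynamics, sharpen without bound, and fail to settle in a standard network. Among Kronecker-factored second-moment rules, basis invariance and the existence of a regularizer together single out the matrix normal rule and the operator capacity.

**Limitations.** The results concern the square loss with label noise, without momentum, as the step size tends to zero. Lemma 1 covers fixed intervals of slow time and does not describe infinite time at a fixed step size. The problems in Theorems 1 and 2 are constructed, so they do not show that sharpening is typical. The Kronecker rules of Corollary 1 are computed exactly from the second moment, and we have not analyzed their streaming approximations. We report no experiments and make no claim about test error.

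**Broader Impact.** The bias of SGD toward flat minima should not be assumed to carry over to a new optimizer. For a second-moment rule, it can be checked by testing whether the derivative of $H\mapsto S(H)$ is symmetric.
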